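# How Many Users Must Report at Once? Preventing Individual Attacks on Collaborative Spectrum Sensing Without Punishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative spectrum sensing, a selfish user who overhears the other reports can declare an idle channel busy and then use it alone. We ask whether the reporting protocol by itself can prevent this attack within one time slot. We use the collision-penalty model of Duan, Min, Huang and Shin, with a penalty large enough to deter transmission without sensing. All $N$ users are selfish but do not collude. Protocols are finite and public, and at most $k$ users report simultaneously.

For $k=1$, no Nash equilibrium has positive aggregate reward once $N$ exceeds an explicit constant. For $k=2$ and sensor error probabilities of at most 10%, we construct a protocol that is an exact equilibrium and errs with probability exponentially small in $N$. For weak sensors, whose two error probabilities approach $1/2$, we find a sharp threshold among protocols that end in an obeyed busy/idle announcement. Let $D$ be the Kullback–Leibler divergence carried by one sensing result. Large networks attain asymptotically perfect sensing if $kD$ stays above an explicit constant $c^*\approx0.444$, and no positive reward if $kD$ stays below it.

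## I. Introduction

Secondary users (SUs) of a cognitive radio network (CRN) may use a licensed channel only while its primary user is silent. A single SU detects the primary signal poorly, so the SUs send their results to a fusion center, which announces whether the channel is busy. The same SUs then compete for the channel, which gives them a reason to lie.

Duan, Min, Huang and Shin [1] studied attackers who overhear the other reports and may disobey the announcement. When everyone senses an idle channel, an attacker reports busy and transmits alone. They prevent this attack by a fine, or by the threat of ending collaboration. The threat does not work against an "attack-and-run" user, who cares about only one slot. They also point out that encrypting reports may be too costly, and that the SUs cannot all report at once, so that somebody reports last.

This last remark suggests a question. *How many SUs must report at the same time for attacks to be prevented with neither fines nor threats?*

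Simultaneity alone is not enough. Under any $n$-out-of-$N$ rule that the others obey, a false busy report never hurts an SU and helps it when it is pivotal. The gain can be small, but every SU has this incentive. We therefore ask for an exact Nash equilibrium, and we let the center design the whole conversation. The *width* of a protocol is the largest number of SUs that speak in one round. Attackers act individually throughout.

Our results and their locations are as follows (see also Table I).

- *Sequential reporting is worthless.* In Section III we show that no Nash equilibrium of a finite width-one protocol has positive aggregate reward when $N\ge L$, where $L$ is the odds ratio of one sensor. SUs may speak many times, reveal their results gradually, and ignore the announcement.
- *Pairs suffice for standard sensors.* In Section IV we give a one-round condition under which a large network has an attack-proof protocol with exponentially small errors. Width two satisfies it for all sensors that meet the 10% error limits of IEEE 802.22 quoted in [1].
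- *A sharp threshold for weak sensors.* In Section V we show that the width needed by attack-proof protocols is $(c^*+o(1))/D$ as both sensor error probabilities tend to $1/2$. Below this width, adding more SUs does not help.

**Table I. Key results, under assumptions A1–A3 below**

| Width | Sensors | Result |
|---|---|---|
| $k=1$ | Any | Reward $\le0$ in every equilibrium, for $N\ge L$ |
| $k=2$ | $P_m\le\frac12$ and $P_f\le\frac{1-P_m}{8}$ | Attack-proof with errors $e^{-\Omega(N)}$ |
| $kD\le c<c^*$ | $P_f,P_m$ near $\frac12$ | Reward $\le0$ in every attack-proof protocol, for large $N$ |
| $kD\ge c'>c^*$ | $P_f,P_m$ near $\frac12$ | Attack-proof with errors $e^{-\Omega(N)}$ |

### A. Related Work

Much of the work on falsified sensing reports treats some sensors as honest and the others as Byzantine, and studies how to outvote or detect the latter [2], [3]. We take from [1] the rational attackers, the overhearing and the collision penalty. Its mechanisms handle coalitions, which ours do not. Ours needs no fine, no future slot and no honest SU.

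Eliciting information from biased agents without payments has been studied in economics [4]–[7]. That work shows the value of non-monotone rules, which penalize excessive agreement in the agents' favored direction. Our one-round weights use this idea, and are closest to the interval mechanisms of Kattwinkel and Winter [6]. In those mechanisms an agent need not hear any other report before speaking. Checking correlated reports against each other goes back to Crémer and McLean [8]. We also use jointly controlled lotteries and belief martingales from long cheap talk [9], and promised continuation values in the manner of [10].

The last speaker is a familiar obstacle in rational secret sharing. Halpern and Teague [11] use backward induction against protocols of bounded length. Kol and Naor [12] obtain exact equilibria with simultaneous broadcast and approximate ones without it.

Our work differs in treating the amount of simultaneity as the resource to be minimized. We know of no earlier threshold for this resource.

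## II. Preliminary

### A. CRN Model and Assumptions

There are $N\ge2$ SUs and one slot. The channel is idle with probability $P_I\in(0,1)$. Let $X_i=1$ if SU $i$ senses it idle, and $X_i=0$ otherwise. We write $\Pr_I,\mathbb E_I$ and $\Pr_B,\mathbb E_B$ for conditioning on an idle and a busy channel.

Rewards are as in [1]. If $n\ge1$ SUs transmit on an idle channel, each of them receives $1/n$. If anyone transmits on a busy channel, all $N$ SUs pay the collision penalty $C_p$. All other rewards are zero. Writing "use" for the event that someone transmits, the expected aggregate reward is
$$R=\Pr(\text{idle, use})-NC_p\Pr(\text{busy, use}).$$
Never transmitting gives $R=0$, and perfect sensing gives the maximum $R=P_I$.

We assume the following.

**A1.** Given the channel state, the $X_i$ are independent, with false alarm probability $P_f$ and missed detection probability $P_m$. We put $a=1-P_f$ and $b=P_m$, and assume $0<b<a<1$.

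**A2.** The prior odds $\omega_0=P_I/(1-P_I)$ satisfy $\omega_0\le C_p$. Thus an SU with no information does not gain by transmitting alone. This is weaker than assumption A4 of [1].

**A3.** Each SU maximizes its own expected reward. All messages are public, and the SUs share no secret randomness. The center follows its protocol.

In limits as $N\to\infty$, the parameters $P_f,P_m,P_I,C_p$ are fixed. Logarithms are natural. Define
$$\ell_1=\frac ab,\qquad \ell_0=\frac{1-a}{1-b},\qquad L=\frac{\ell_1}{\ell_0},\qquad D=-\mathbb E_B\log\ell_{X_i}.$$

### B. Reporting Protocols

A *protocol* is a finite tree of public histories. Each internal node is one of two kinds.

- In a *lottery*, the center publicly draws the next node.
- In a *round*, some specified SUs simultaneously send messages from finite sets. They have heard everything before this round. Silence counts as a default message.

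At a leaf the center announces $\mathcal H_0$ (idle) or $\mathcal H_1$ (busy). The SUs then decide simultaneously whether to transmit. To *obey* is to transmit exactly on $\mathcal H_0$.

The protocol prescribes a possibly randomized reporting strategy to each SU. It is *attack-proof* if reporting as prescribed and obeying is a Nash equilibrium. A deviating SU may both lie and disobey.

Let $k^*$ be the least $k$ for which there are attack-proof protocols of width at most $k$ with $R\to P_I$ as $N\to\infty$.

### C. Beliefs and Rewards

Fix a profile of behavior strategies. We consider only nodes reached with positive probability. Given the sensing results, the probability of reaching a node $h$ is a constant times a product with one factor per SU. Hence the $X_i$ remain independent given $h$ and the channel state. Moreover, the same plays are possible in both states.

Let $\beta_i(h)=\Pr_B(X_i=1\mid h)$. The likelihood ratio of SU $i$'s messages, and the public odds of an idle channel, are
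$$\lambda_i(h)=\ell_0+(\ell_1-\ell_0)\beta_i(h),\qquad \omega(h)=\omega_0\prod_i\lambda_i(h).\tag{1}$$
Both are martingales under $\Pr_B$, and lotteries leave them unchanged. Put $\omega_{-i}=\omega/\lambda_i$. SU $i$ with result $\theta$ has private odds
$$\omega_{-i}(h)\,\ell_\theta\le L\,\omega(h),\tag{2}$$
whether or not its own messages followed its strategy.

If everyone obeys, each SU receives
$$\Big(\tfrac1N\mathbf 1_{\rm idle}-C_p\mathbf 1_{\rm busy}\Big)+\mathbf 1_{\mathcal H_1}\Big(C_p\mathbf 1_{\rm busy}-\tfrac1N\mathbf 1_{\rm idle}\Big).$$
Messages affect only the second term. So at $h$, an obedient SU with result $\theta$ chooses its remaining messages to maximize
$$\mathbb E_B\Big[\mathbf 1_{\mathcal H_1}\Big(1-\frac{\omega_{-i}(\bar h)\,\ell_\theta}{NC_p}\Big)\Bigm| h\Big],\tag{3}$$
where $\bar h$ is the final leaf.

## III. SUs' Behaviors Under Sequential Reporting

This section covers all Nash equilibria, obedient or not. Call a leaf *saturated* if all SUs transmit there with probability one. We first show that other leaves have bounded odds.

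**Lemma 1.** *In any Nash equilibrium, at an unsaturated leaf $h$, every SU waits with positive probability, $\omega(h)\le LC_p$, and*
$$\omega(h)\Pr\nolimits_I(\text{use}\mid h)\le LC_p\Pr\nolimits_B(\text{use}\mid h).\tag{4}$$

*Proof.* If one SU surely transmits, each other SU strictly gains by joining it, since joining adds no penalty. This proves the first claim.

Condition on $h$. Let $\tau_i^I,\tau_i^B<1$ be the probabilities that SU $i$ transmits in the two states. Let $e_i=\mathbb E_I[1/(1+n_{-i})]$, where $n_{-i}$ counts the other transmitters. With result $\theta$, the gain from transmitting has the sign of
$$\omega_{-i}\ell_\theta e_i-C_p\prod_{j\ne i}(1-\tau_j^B).\tag{5}$$
This is nonpositive whenever the SU waits. Multiplying by $\Pr_B(X_i=\theta,\ i\text{ waits})$ and summing over $\theta$ gives
$$\omega(1-\tau_i^I)e_i\le C_p\prod_j(1-\tau_j^B).\tag{6}$$

We have $\tau_i^I\le(\ell_1/\lambda_i)\tau_i^B$ and $1-\tau_i^I\ge(\ell_0/\lambda_i)(1-\tau_i^B)$. Multiply (6) by $\tau_i^I/(1-\tau_i^I)$ and sum over $i$ to obtain
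$$\omega\sum_i\tau_i^Ie_i\le LC_p\sum_i\tau_i^B\prod_{j\ne i}(1-\tau_j^B).$$
The left sum is the expected total rate, which equals $\Pr_I(\text{use})$. The right sum is at most $\Pr_B(\text{use})$. This proves (4).

Since (5) is strictly increasing in $\theta$, we have $\tau_i^I\ge\tau_i^B$, and so $\Pr_I(\text{use})\ge\Pr_B(\text{use})$. If the latter is positive, (4) gives $\omega\le LC_p$. Otherwise nobody transmits, and (6) gives $\omega\le C_p$. ∎

**Theorem 1.** *Under A1–A3, every Nash equilibrium of every width-one protocol satisfies*
$$R\le(L-N)\,C_p\Pr(\text{busy, use}).$$
*In particular, $R\le0$ when $N\ge L$, and $k^*\ge2$.*

*Proof.* Call a node *open* if it is an unsaturated leaf or leads to one with positive probability.

Suppose SU $i$ speaks at an open node. We claim that every child reached with positive probability is open. After a message leading to a child that is not open, SU $i$ receives $1/N$ if the channel is idle and $-C_p$ if it is busy. It could instead send the messages on a path to an unsaturated leaf, and transmit whatever happens. This is never worse. With positive probability the channel is idle, that leaf is reached, and another SU waits, in which case it is strictly better. This contradicts equilibrium and proves the claim.

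Backward induction now gives $\omega\le LC_p$ at every open node. At leaves this is Lemma 1. An open lottery node has an open child with the same odds. At an open round, all children are open, and the odds are an average of theirs.

Stop the play at the first node that is either a leaf or not open. If it is an open leaf, (4) holds there. Otherwise it is the root or a child of an open lottery node, so its odds are at most $LC_p$, by A2 or by the induction. The channel is surely used after such a node, so (4) holds again.

Averaging (4) over the stopping nodes gives $\Pr(\text{idle, use})\le LC_p\Pr(\text{busy, use})$. ∎

**Observation 1.** *As a condition on $N$ and $L$ alone, $N\ge L$ cannot be weakened.*

To see this, fix $2\le N<L$ and $\omega_0/C_p\in(N/L,1)$, and let $b\to0$ with $L$ fixed. Use no reports, and let each SU transmit exactly when it senses idle. Then $\ell_0\to1$ and $\ell_1\to L$, so by (5) this is eventually an equilibrium. Its reward is $(1-P_I)Nb\,(L\omega_0-NC_p+o(1))>0$.

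## IV. Attack-Prevention Mechanism: Balanced Rounds

Two simultaneous reports allow something that sequential reports do not. Suppose each report is a fair coin when the channel is busy, and is usually "idle" when the channel is idle. Then disagreement is evidence of a busy channel. Yet on a busy channel, neither speaker can change the probability of disagreement. We now generalize this idea.

Fix $q\in[b,1)$. A polled SU sends one bit $m_i$. It sends $1$ if $X_i=1$. If $X_i=0$, it sends $1$ with probability $(q-b)/(1-b)$. Thus $q=b$ means truthful reporting.

A report equals $1$ with probability $q$ on a busy channel, and with probability $p=1-\ell_0(1-q)>q$ on an idle one. Reports $0$ and $1$ have likelihood ratios $\hat\ell_0=\ell_0$ and $\hat\ell_1=p/q\le\ell_1$. A round of $k$ new speakers therefore changes $\log\omega$ by
$$\Lambda=\sum_{i=1}^k\log\hat\ell_{m_i}.$$

Call $r:\{0,1\}^k\to[0,\infty)$ *balanced* if $\mathbb E_B[r\mid m_i]=1$ for every $i$ and both values of $m_i$.

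**Condition B$(k,q)$.** There is $v>0$ such that, for every $s>0$, some balanced $r_s$ satisfies $r_s\le e^{-s(\Lambda+2v)}$ pointwise.

**Theorem 2.** *Assume A1–A3 and Condition B$(k,q)$, with $k\ge2$. There is $c_0>0$ such that, for all large $N$, some attack-proof protocol of width at most $k$ has*
$$\Pr\nolimits_B(\mathcal H_0)\le e^{-c_0N},\qquad \Pr\nolimits_I(\mathcal H_1)\le e^{-c_0N}.$$
*Each SU sends at most one bit, by the rule above. In particular, $R\to P_I$.*

The proof is in Appendix A. The center keeps a promise, namely the probability that it will announce $\mathcal H_1$ if the channel is busy. After each round it multiplies the promise by a nearly balanced weight. Condition B lets it start with a promise near one and reduce the promise to exactly zero on every path where the odds stay high. A busy announcement then never leaves a channel worth stealing. A second stage makes the reporting incentives exact.

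**Corollary 1.** *Assume A1–A3, $P_m\le1/2$ and $\ell_0(2-\ell_0)^3<1$. Then Condition B$(2,1/2)$ holds and $k^*=2$. The last inequality holds whenever $P_f\le(1-P_m)/8$, so this covers all sensors with $P_f,P_m\le0.1$.*

*Proof.* For $q=1/2$ we have $\hat\ell_1=2-\ell_0$. Put $\alpha=\log(2-\ell_0)$ and $4v=-\log\ell_0-3\alpha>0$. If the two reports agree, then $\Lambda+2v\le2\alpha+2v$. If they disagree, then $\Lambda+2v=-(2\alpha+2v)$.

Given $s$, put $x=s(2\alpha+2v)$. Let $r_s=e^{-x}$ on agreement and $r_s=2-e^{-x}\le e^x$ on disagreement. This function is balanced and satisfies the required bound. Theorems 1 and 2 give $k^*=2$.

Finally, $\ell_0=P_f/(1-P_m)\le1/8$ implies $\ell_0(2-\ell_0)^3<8\ell_0\le1$. ∎

## V. The Threshold for Weak Sensors

One might expect pairs to suffice for any sensors, given enough of them. This is false: each round must carry a definite amount of information.

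Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$\mu^*=\max_{u\in\mathbb R}\left\{-\frac{\Phi(u)\log\Phi(u)}{\varphi(u)}-\frac{\varphi(u)}{2\Phi(u)}\right\},\qquad c^*=2(\mu^*)^2.\tag{7}$$
The expression in braces is positive at $u=0$ and tends to zero as $u\to\pm\infty$, so the maximum exists. Numerically, $\mu^*\approx0.471$ and $c^*\approx0.444$.

**Theorem 3.** *Let $0<c<c^*<c'$. There is a neighborhood of $(1/2,1/2)$ such that the following holds whenever $(P_f,P_m)$ lies in it and A1–A3 hold.*

*(a) If $kD\le c$, then for all large $N$, every attack-proof protocol of width at most $k$ has $R\le0$.*

*(b) If $kD\ge c'$, then the conclusion of Theorem 2 holds with truthful reports.*

*Consequently, $k^*D\to c^*$ as $(P_f,P_m)\to(1/2,1/2)$.*

Part (a) allows adaptive schedules, arbitrary finite message sets, and repeated or partial revelation by the same SU. Appendix B proves part (b), and Appendix C proves part (a).

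The constant comes from a Gaussian round. On a busy channel, a truthful round lowers the log-odds by $kD$ on average, with standard deviation about $\sqrt{2kD}$. The center needs this drift to exceed $\mu^*$ standard deviations. The next lemma contains the calculation used in both parts of the theorem.

For $t>0$, let $u=u(t)$ be the unique solution of $\varphi(u)/\Phi(u)=t$. This function is decreasing, and $t+u>0$. Put
$$\mu(t)=-\frac{\log\Phi(u)}t-\frac t2,\qquad\text{so that}\quad\max_{t>0}\mu(t)=\mu^*.$$

**Lemma 2.** *Let $Z$ be standard normal and $r=e^{tZ}\mathbf 1\{Z\le t+u\}$. Then*
$$\mathbb E[rZ]=0,\qquad \mathbb E\,r=\mathbb E\Big[e^{tZ}\Big(1-\frac Z{t+u}\Big)_+\Big]=e^{-t\mu(t)}.\tag{8}$$
*Moreover, $\mu(t)/t$ is nonincreasing in $t$.*

*Proof.* Completing the square gives $\mathbb E\,r=e^{t^2/2}\Phi(u)$ and $\mathbb E[rZ]=e^{t^2/2}(t\Phi(u)-\varphi(u))=0$. The middle expectation in (8) equals $\mathbb E\,r-\mathbb E[rZ]/(t+u)$. This proves (8).

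Put $\psi=-\log\Phi(u)$ and $w=t+u$, so that $\mu(t)/t=\psi/t^2-1/2$. Derivatives in $u$ are $\psi'=-t$, $t'=-tw$ and $w'=1-tw$. Hence
$$\Big(\frac\psi{t^2}\Big)'=\frac w{t^2}\Big(2\psi-\frac tw\Big),\qquad \Big(2\psi-\frac tw\Big)'=\frac t{w^2}\big(1-w(w+t)\big).$$
Sampford's inequality [13] states that $(\nu-x)(2\nu-x)>1$ for all real $x$, where $\nu=\varphi(x)/(1-\Phi(x))$. At $x=-u$ it gives $w(w+t)>1$.

Thus $2\psi-t/w$ decreases to its limit $0$ as $u\to\infty$, and so it is positive. Therefore $\psi/t^2$ increases in $u$ and decreases in $t$. ∎

**Observation 2.** *The threshold does not depend on $P_I$ or $C_p$. For $P_f=P_m\to1/2$, we have $D\sim2(1-2P_f)^2$, and hence $k^*\sim(\mu^*)^2/(1-2P_f)^2$, where $(\mu^*)^2\approx0.222$.*

## VI. Conclusions and Future Work

In a large network of selfish, non-colluding SUs, the reporting protocol can replace punishment. Reporting one at a time yields no positive reward, while reporting in pairs is asymptotically optimal for standard sensors. For weak sensors, attack-proof protocols need rounds that carry about $0.444$ nats.

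Several questions remain open.

- First, our mechanism resists only individual deviations. We do not know the width needed against a coalition of $M$ attackers.
- Second, Theorem 3(a) concerns exact equilibria in which everyone obeys a common announcement. Only for width one have we excluded all Nash equilibria.
- Third, we have not determined $k^*$ for sensors outside Corollary 1 and Theorem 3, although Appendix B shows that it is always finite.
- Finally, our construction is asymptotic, and its constants are not suited to small networks.

## Appendix

### A. Proof of Theorem 2

**1) Sufficient conditions for equilibrium.** We will announce $\mathcal H_1$ only at leaves with $\omega\le C_p/L$. By (2), waiting is then optimal for every SU, whatever it sensed or reported. On $\mathcal H_0$ the others transmit, so transmitting is optimal. Each SU speaks at most once, so it remains to check its single report.

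For a speaker at a node with odds $\omega$, let $z_m$ and $y_m$ be the probabilities of $\mathcal H_1$ after it reports $m$, on a busy and an idle channel respectively. With result $\theta$ it maximizes $z_m-\omega\ell_\theta y_m/(NC_p)$. It therefore suffices that
$$z_0-z_1=\frac{\omega\ell_0}{NC_p}(y_0-y_1),\qquad y_0\ge y_1.\tag{9}$$
Indeed, the speaker is then indifferent if $\theta=0$, and weakly prefers report $1$ if $\theta=1$.

**2) A profile for the promise.**

**Lemma 3.** *Under Condition B there is $\eta\in(0,1)$ such that $G(x)=(1-e^{\eta x})_+^{1/\eta}$ has the following property. For every $x<0$, some balanced $r$ satisfies $r\le G(x+\Lambda+v)/G(x)$.*

*Proof.* The balanced functions form a compact set. So $r_s$ has a balanced limit point $r_\infty$ as $s\to\infty$, and it is supported on $\{\Lambda\le-2v\}$. Choose $S>0$ with $r_\infty\le e^{Sv}$, and put $Q=\max|\Lambda+v|$.

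On $x<0$, define $s(x)=-(\log G)'(x)=1/(e^{-\eta x}-1)$. This function is increasing, and $(\log s)'=\eta(1+s)$.

If $s(x-v)\ge S$, take $r=r_\infty$. On its support, $G(x+\Lambda+v)\ge G(x-v)\ge e^{Sv}G(x)$.

Suppose instead that $s(x-v)<S$. Take $\eta$ small enough that
$$e^{-\eta(Q+v)}\Big(1+\frac1S\Big)\ge1+\frac1{2S},\qquad e^{\eta(1+2S)Q}-1\le\frac vQ.$$
The first inequality gives $x+Q<0$ and $s\le2S$ on $[x-Q,x+Q]$. The second then gives $|s(\cdot)/s(x)-1|\le v/Q$ on that interval. Integrating,
$$\log\frac{G(x+\Lambda+v)}{G(x)}\ge-s(x)(\Lambda+v)-s(x)v.$$
So $r=r_{s(x)}$ works. ∎

The protocol has two stages, which poll disjoint sets of SUs. We describe the second stage first.

**3) The second stage.** Poll $n_2$ pairs, where $n_2$ is odd. Put $\Delta=p-q$ and $d=\Delta^2/10$. After reports $m_1,m_2$, the center draws a public bit that equals $1$ with probability
$$\frac12+d-\frac d\Delta(m_1+m_2-2q)+\frac{\xi d}{\Delta^2}\big[(m_1-p)(m_2-q)+(m_1-q)(m_2-p)\big].$$
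Here $\xi\in[-1,1]$ is fixed before the pair speaks. The last three terms have absolute values at most $0.1$, $0.2$ and $0.2$, so this is a probability. The center announces $\mathcal H_1$ if most of the $n_2$ bits equal $1$, and $\mathcal H_0$ otherwise.

For every $\xi$, the bit has mean $\frac12+d$ on a busy channel and $\frac12-d$ on an idle one. The bits are therefore i.i.d. given the state, even if $\xi$ depends on the history. Both error probabilities of this stage equal a number $\delta\le e^{-2d^2n_2}$, by Hoeffding's inequality.

Let $\pi_B$ and $\pi_I$ be the probabilities, given the history and the state, that the current bit decides the majority. Direct calculation gives
$$z_0-z_1=\pi_B\frac d\Delta(1+\xi),\qquad y_0-y_1=\pi_I\frac d\Delta(1-\xi).$$
By the intermediate value theorem, some $\xi\in[-1,1]$ satisfies (9). The center uses that value.

**4) The first stage.** Let $n_1=\lfloor N/(2k)\rfloor$, and let $n_2$ be an odd integer within $1$ of $c_1N$, for a small constant $c_1>0$. Define
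$$\omega^*=C_pL^{-2n_2-1},\qquad \varpi=\ell_0^k\omega^*,\qquad \varepsilon=\frac{\varpi}{NC_p},\qquad A_j=(1-\delta)\Big(1+\frac{\varepsilon}{(1-q)^k}\Big)^{j-n_1}.$$
After $j$ rounds, put $x_j=\log(\omega/\omega^*)-v(n_1-j)$. Then $x_{j+1}=x_j+\Lambda+v$.

Choose $c_1$ so small that, for large $N$, we have $kn_1+2n_2\le N$ and $x_0\le-vN/(4k)$. For large $N$ we also have $\omega_0>\omega^*$ and $\delta/(1-\delta)\le\ell_0^k$.

The center keeps a promise $\zeta_j$. It starts at $\zeta_0=A_0G(x_0)$ and maintains
$$0\le\zeta_j\le A_jG(x_j).\tag{10}$$
After $j$ rounds, it applies the first applicable rule below.

- **If $\zeta_j=0$,** it announces $\mathcal H_0$.

- **If $\omega\le\omega^*$,** it ends the stage with a lottery. Put $\rho=\varpi/\omega$. The previous odds exceeded $\omega^*$, so $\rho\in[\ell_0^k,1]$. The center runs the second stage with probability $\alpha_2=\zeta_j(1-\rho)/(1-2\delta)$. It announces $\mathcal H_1$ with probability $\alpha_1=\zeta_j-(1-\delta)\alpha_2$, and otherwise announces $\mathcal H_0$.

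  This is a valid lottery: $\alpha_1\ge0$ because $\rho\ge\delta/(1-\delta)$, and $\alpha_1+\alpha_2\le\zeta_j/(1-\delta)\le1$. It results in $\mathcal H_1$ with probability $\zeta_j$ on a busy channel and $\zeta_j\rho$ on an idle one.

- **Otherwise,** (10) gives $x_j<0$, and since $\omega>\omega^*$ this forces $j<n_1$. The center polls $k$ new SUs. With $r$ from Lemma 3 at $x_j$, it sets
$$\zeta_{j+1}=\zeta_j\Big[(1-\varepsilon')r+\frac{\varepsilon'\,\mathbf 1\{\text{all }k\text{ reports are }0\}}{(1-q)^k}\Big],$$
where $\varepsilon'\in(0,\varepsilon]$ is defined by
$$\frac{\varepsilon'}{1-\varepsilon'}=(1-q)\Big(1-\frac{\ell_0}{\hat\ell_1}\Big)\frac{\varepsilon}{1-\varepsilon}.\tag{11}$$

The all-zero outcome minimizes $\Lambda$. Since $r_\infty$ is supported on $\{\Lambda\le-2v\}$, this outcome has $\Lambda\le-2v$, and so $G(x_{j+1})\ge G(x_j)$ there. Together with Lemma 3, this shows that the update preserves (10).

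The second stage raises the odds by a factor of at most $L^{2n_2}$. Hence every $\mathcal H_1$ leaf has $\omega\le C_p/L$, as required.

**5) Incentives and errors.** The multiplier of $\zeta_j$ has mean one under $\Pr_B$, and the likelihood ratio of a round is $e^\Lambda$. Backward induction therefore gives, at every first-stage node $h$,
$$\Pr\nolimits_B(\mathcal H_1\mid h)=\zeta_j,\qquad \Pr\nolimits_I(\mathcal H_1\mid h)=\frac{\zeta_j\varpi}{\omega(h)}.\tag{12}$$
For a speaker at such a node,
$$z_1=\zeta_j(1-\varepsilon'),\qquad z_0=z_1+\frac{\zeta_j\varepsilon'}{1-q},\qquad y_m=\frac{z_m\varpi}{\omega\hat\ell_m}.$$
Thus $y_0\ge y_1$. The equality in (9) becomes $z_0(1-\varepsilon)=z_1(1-\varepsilon\ell_0/\hat\ell_1)$, which is (11). So the protocol is attack-proof.

At the root, (12) gives
$$\Pr\nolimits_I(\mathcal H_1)\le\frac{\varpi}{\omega_0},\qquad \Pr\nolimits_B(\mathcal H_0)=1-\zeta_0\le\delta+\frac{n_1\varepsilon}{(1-q)^k}+\frac{e^{\eta x_0}}\eta.$$
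Every term is exponentially small in $N$. ∎

### B. Proof of Theorem 3(b)

Take $q=b$ and work under $\Pr_B$. Let $Z$ be the number of busy reports in a round, standardized to mean zero and variance one. Then
$$\Lambda=-kD-\sigma Z,\qquad \sigma=\sqrt{kb(1-b)}\,\log L.$$

**Lemma 4.** *For each $\mu>\mu^*$ there is $V$ such that, if $kb(1-b)\ge V$, then for every $t>0$ some balanced function is at most $e^{t(Z+\mu)}$.*

*Proof.* It suffices to find a function $r$ of $Z$ with
$$0\le r\le e^{tZ},\qquad \mathbb E[rZ]=0,\qquad \mathbb E\,r\ge e^{-t\mu}.\tag{13}$$
By symmetry, such an $r$ is uncorrelated with each binary report, so $r/\mathbb E\,r$ is balanced.

Suppose (13) has no solution along a sequence with $kb(1-b)\to\infty$ and parameters $t_n\to t\in[0,\infty]$. Along this sequence $Z$ converges in law to a standard normal variable, and its exponential moments converge. There are three cases.

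*Case $0<t<\infty$.* Take $r=e^{t_nZ}\mathbf 1\{Z\le t+u(t)\}$. By (8), $\mathbb E[rZ_+]$ and $\mathbb E[rZ_-]$ have the same positive limit, and $\mathbb E\,r\to e^{-t\mu(t)}>e^{-t\mu}$. Scaling $r$ down by a factor $1-o(1)$ on one side of zero gives (13).

*Case $t=\infty$.* Take $r=e^{-t_n\mu/2}\mathbf 1\{|Z|\le\mu/2\}$ and correct it in the same way. Its mean is at least a positive constant times $e^{-t_n\mu/2}$, which gives (13).

*Case $t=0$.* Here $\mathbb E[Ze^{t_nZ}]=(1+o(1))t_n$, while the contribution of $\{Z>2/\mu\}$ to this expectation has a positive limit. Scale $e^{t_nZ}$ down on that event until the first moment is zero. This removes mass at most $(1+o(1))t_n\mu/2$. Since $\mathbb Ee^{t_nZ}\ge1$, the remaining mass eventually exceeds $e^{-t_n\mu}$.

Each case is a contradiction. ∎

Suppose that $kb(1-b)\ge V$ and $kD>\mu\sigma$. Put $2v=kD-\mu\sigma$ and $t=s\sigma$. Then $e^{-s(\Lambda+2v)}=e^{t(Z+\mu)}$, so Condition B$(k,b)$ holds. For fixed sensors, both suppositions hold for large $k$. Hence $k^*$ is always finite.

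As $(P_f,P_m)\to(1/2,1/2)$, Taylor expansion gives
$$D\sim\tfrac18(\log L)^2\to0.\tag{14}$$
If $kD\ge c'$, it follows that $kb(1-b)\to\infty$ and $kD/\sigma\ge(1-o(1))\sqrt{c'/2}$, uniformly in $k$. Choose $\mu$ strictly between $\mu^*$ and $\sqrt{c'/2}$, and apply Theorem 2. ∎

### C. Proof of Theorem 3(a)

We begin with an inequality for a single round.

**Lemma 5.** *For each $\sigma_0\in(0,2\mu^*)$ there are $s,K,\gamma,\epsilon_0>0$ with the following property. Let $\Lambda$ be a finite sum of independent variables $\Lambda_i$ with $|\Lambda_i|\le\epsilon_0$ and $\mathbb Ee^{\Lambda_i}=1$. Put $Y=\Lambda-\mathbb E\Lambda$, and suppose $\sigma^2=\operatorname{Var}\Lambda\le\sigma_0^2$. Then some $\kappa\in[0,K]$ satisfies*
$$\mathbb E\big[e^{-s\Lambda}(1+\kappa Y)_+\big]\le1-\gamma\sigma^2.\tag{15}$$

*Proof.* Choose $t_0$ with $\mu(t_0)>\sigma_0/2$, and put $s=t_0/\sigma_0$. The monotonicity in Lemma 2 gives
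$$\mu(s\sigma)>\sigma/2\qquad\text{for }0<\sigma\le\sigma_0.\tag{16}$$

Suppose the lemma fails for this $s$. Take counterexamples with $K=n$ and $\gamma=\epsilon_0=1/n$. Their variances $\sigma_n^2$ are positive, since zero variance forces $\Lambda=0$. We may assume that $\sigma_n\to\sigma\in[0,\sigma_0]$.

Under the tilted law with density proportional to $e^{-s\Lambda}$, the $\Lambda_i$ remain independent. Expand each of them to second order, with relative error $O(1/n)$. This gives $\mathbb E\Lambda=-(1+o(1))\sigma_n^2/2$ and
$$\log\mathbb Ee^{-s\Lambda}=(1+o(1))\frac{s(s+1)\sigma_n^2}2.$$
It also shows that $Y$ has tilted mean $-(1+o(1))s\sigma_n^2$ and tilted variance $(1+o(1))\sigma_n^2$.

If $\sigma>0$, put $t=s\sigma$ and $\kappa=1/(\sigma(t+u(t)))$. Apply the Lindeberg theorem under the tilted law. Bounded second moments give uniform integrability, so the left side of (15) tends to
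$$e^{s\sigma^2/2}\,\mathbb E\big[e^{tZ}(1-\kappa\sigma Z)_+\big]=e^{t(\sigma/2-\mu(t))}<1,$$
with $Z$ standard normal. Here we used (8) and (16).

If $\sigma=0$, put $\kappa=s+1$ and use $(1+x)_+\le1+x+x^4$. The tilted fourth moment of $Y$ is $O(\sigma_n^4+\sigma_n^2/n^2)=o(\sigma_n^2)$. So the left side of (15) is at most
$$1+\Big(\frac{s(s+1)}2-\kappa s+o(1)\Big)\sigma_n^2=1-\Big(\frac{s(s+1)}2-o(1)\Big)\sigma_n^2.$$

In both cases (15) holds for large $n$, which is a contradiction. ∎

Fix $\sigma_0$ with $2c<\sigma_0^2<2c^*$, and take the constants from Lemma 5. Consider an attack-proof protocol of width at most $k\le c/D$, with $N\ge2L$.

**1) Lemma 5 applies to every round.** Consider a round from $h$ to a random child $h'$, under $\Pr_B(\cdot\mid h)$. For each speaker put $\Lambda_i=\log(\lambda_i(h')/\lambda_i(h))$. These variables are independent and satisfy $\mathbb E_Be^{\Lambda_i}=1$. By (1), each lies in an interval of length $\log L$ that contains zero. Their sum $\Lambda$ therefore has variance
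$$\sigma^2\le\tfrac k4(\log L)^2\le(2+o(1))c,$$
by (14). In a small enough neighborhood of $(1/2,1/2)$, we have $\sigma\le\sigma_0$ and $\log L\le\epsilon_0$.

**2) Each speaker has little influence.** At an $\mathcal H_1$ leaf, obedience requires an SU's private odds to be at most $C_p$ for each result it may hold. Averaging over its results gives $\omega\le C_p$. Define
$$U(h)=\mathbb E_B\Big[\mathbf 1_{\mathcal H_1}\Big(1-\frac{\omega(\bar h)}{NC_p}\Big)\Bigm|h\Big].$$
This is a martingale under $\Pr_B$, and
$$\tfrac12\Pr\nolimits_B(\mathcal H_1\mid h)\le U(h)\le1.\tag{17}$$

Fix a speaker $i$ at $h$. If $\beta_i(h)\in\{0,1\}$, then $\Lambda_i=0$, so suppose $0<\beta_i(h)<1$. Let $V_\theta$ be the equilibrium value of (3) for result $\theta$. Since $\mathbb E_B[\ell_{X_i}\mid\bar h]=\lambda_i(\bar h)$,
$$U(h)=\beta_i(h)V_1+(1-\beta_i(h))V_0.$$

With result $0$, the SU can imitate its strategy for result $1$. This gives $V_0\ge V_1$, because $\ell_0<\ell_1$. The reverse imitation gives $V_1\ge(1-L/N)V_0$, because $\omega_{-i}\ell_1\le LC_p$ at every $\mathcal H_1$ leaf. Since $N\ge2L$, it follows that
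$$0\le V_0-V_1\le\frac{2L}N\,U(h).$$

Every message that result $\theta$ sends with positive probability has value exactly $V_\theta$. Hence, by (1),
$$\mathbb E_B[U(h')\mid h,m_i]=U(h)-(V_0-V_1)\frac{\lambda_i(h)}{\ell_1-\ell_0}\big(e^{\Lambda_i}-1\big).$$
Here $\lambda_i/(\ell_1-\ell_0)\le L/(L-1)$ and $\operatorname{Cov}(e^{\Lambda_i},\Lambda_i)\le L\operatorname{Var}\Lambda_i$. Multiply by $\Lambda_i-\mathbb E_B\Lambda_i$, take expectations, and sum over the speakers. With $Y=\Lambda-\mathbb E_B\Lambda$, this gives
$$\mathbb E_B[U(h')Y\mid h]\ge-\frac{2L^3}{(L-1)N}\,\sigma^2U(h).\tag{18}$$

**3) High odds make a busy announcement unlikely.** Suppose also that $N\ge2KL^3/(\gamma(L-1))$. We prove by backward induction that
$$U(h)\le\big(C_p/\omega(h)\big)^s.\tag{19}$$
This holds at $\mathcal H_0$ leaves, where $U=0$, and at $\mathcal H_1$ leaves, where $\omega\le C_p$. Lotteries preserve it.

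At a round, take $\kappa$ from Lemma 5. Using (18), then $U\ge0$, and then the induction hypothesis with (15), we obtain
$$\begin{aligned}(1-\gamma\sigma^2)U(h)&\le\mathbb E_B[U(h')(1+\kappa Y)\mid h]\\&\le\mathbb E_B[U(h')(1+\kappa Y)_+\mid h]\\&\le\big(C_p/\omega(h)\big)^s(1-\gamma\sigma^2).\end{aligned}$$
The left side of (15) is positive, so $1-\gamma\sigma^2>0$. This proves (19).

**4) The reward is not positive.** Put $\bar\omega=4^{1/s}C_p$. Stop the play at the first node with $\omega>\bar\omega$, or at the final leaf if there is no such node. The root has $\omega_0\le\bar\omega$ by A2, and one round multiplies the odds by at most $L^k$. So every stopping node has $\omega\le L^k\bar\omega$.

At a stopping node with $\omega>\bar\omega$, (17) and (19) give $\Pr_B(\mathcal H_0\mid h)\ge1/2$. At any other stopping node the announcement is already determined. In both cases,
$$\omega(h)\Pr\nolimits_I(\mathcal H_0\mid h)\le2L^k\bar\omega\,\Pr\nolimits_B(\mathcal H_0\mid h).$$
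Averaging over the stopping nodes yields
$$R\le\big(2\cdot4^{1/s}L^k-N\big)\,C_p\Pr(\text{busy},\mathcal H_0).$$
This is nonpositive for all large $N$, and the required size of $N$ does not depend on the protocol. ∎
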